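# An Exact Criterion for Stationarity of Limit Points in Inexact Variable Metric Methods on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Inexact Variable Metric method of Birgin, Martínez and Raydan minimizes a continuously differentiable function on a closed convex set. Their convergence theorem assumes a bounded level set, uniform bounds on the metrics and their inverses, and a fixed relative accuracy in the subproblems. We drop the first assumption and let the accuracy and the two bounds be arbitrary sequences, with the bound on the metrics normalized to be at least one. We give a condition on these sequences and on the line search memory that is necessary and sufficient for all limit points of all runs, on all such problems, to be stationary. When it fails, some admissible run has a nonstationary limit point on a coercive $C^\infty$ function of two variables. We also show that the inexact spectral projected gradient method needs no lower safeguard on its steplength for its limit points to be stationary.

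**Key words:** Convex constraints, variable metric, inexact projection, nonmonotone line search, global convergence.

**AMS Subject Classification:** 65K05, 90C26, 90C30, 90C53.

## 1 Introduction

This paper concerns the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad x\in\Omega. \tag{1}$$

The set $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $f$ is of class $C^1$ in a neighborhood of $\Omega$.

To extend the spectral projected gradient method [6] to sets on which projection is expensive, Birgin, Martínez and Raydan [7] introduced the Inexact Variable Metric method. Each iteration builds a quadratic model with a positive definite matrix $B_k$ and finds a feasible direction that achieves a fraction $\eta$ of the best model decrease. The nonmonotone line search of Grippo, Lampariello and Lucidi [12] is then applied. Theorem 2.1 of [7] states that every limit point is stationary, provided that the initial level set is bounded, $\|B_k\|$ and $\|B_k^{-1}\|$ are bounded, and $\eta>0$ is fixed.

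This framework has been extended to composite objectives [8, 15] and to other line searches [11], still with uniform bounds on the metrics in the stationarity theory. Ferreira, Lemes and Prudente [11] let the accuracy vary but keep it away from zero. For exact projections and safeguarded scalar metrics, Kanzow and Mehlitz [14] replaced the bounded level set by uniform continuity and a lower bound on the objective. Olikier and Waldspurger [18] removed these hypotheses too, even for nonconvex $\Omega$. Convergence of the whole sequence for related methods is known under the Kurdyka–Łojasiewicz property and further regularity [13, 20].

Less is known when the metrics degenerate. Divergent series conditions, such as Zoutendijk's [17, Section 3.2] and those of Powell [19] and Toint [21] for trust regions, show that a stationarity measure vanishes along some subsequence. The spacer step theorem for monotone methods [4, Section 1.2] covers the limit points of a selected subsequence. Mannel [16] obtains stationarity of all limit points for an unconstrained L-BFGS method by tying the metrics to the gradient norm. In the negative direction, the BFGS examples in [9, 10] have gradients bounded away from zero.

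We determine exactly how far the uniformity assumptions of [7] can be relaxed. Suppose that iteration $k$ has accuracy $\eta_k\in(0,1]$, that $\|B_k\|\le L_k$ with $L_k\ge1$, and that $\|B_k^{-1}\|\le b_k$. Theorem 2.1 below characterizes the sequences $(\eta_k,L_k,b_k)$ that guarantee stationarity of all limit points for all problems (1). Three special cases show what the answer looks like.

- If $\{b_k\}$ is bounded, the guarantee holds if and only if $\sum\eta_k/L_k=\infty$ and, for some $C$, $\sum_{k\in I}b_k\le C(1+\sum_{k\in I}\eta_k/L_k)$ on all finite intervals $I$ of indices.
- If $b_k$ is constant, it holds if and only if $\eta_k/L_k$ is bounded away from zero on an infinite set of indices with bounded gaps. So it is lost when $\eta_k\to0$ or $L_k\to\infty$, however slowly.
- If $\eta_k$ and $L_k$ are constant and the line search remembers $M$ function values, $b_k$ may be arbitrarily large once every $M+1$ iterations. The guarantee is lost if arbitrarily large values occur in pairs at most $M$ iterations apart.

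To our knowledge, no such characterization was available even for the monotone search without constraints.

Section 2 states the criterion and proves that it is sufficient. Section 3 proves that it is necessary. Section 4 derives the special cases and treats the spectral steplength, and Section 5 discusses the scope of the results.

## 2 The model algorithm and its global convergence

We write $g=\nabla f$ and use the Euclidean norm. A point $x\in\Omega$ is *stationary* if $g(x)^T(z-x)\ge0$ for all $z\in\Omega$.

A *schedule* is a sequence $(\eta_k,L_k,b_k)_{k\ge0}$ with $\eta_k\in(0,1]$, $L_k\ge1$ and $b_k\ge1/L_k$. Let $\mathcal B_k$ be the set of symmetric positive definite matrices $B$ with $\|B\|\le L_k$ and $\|B^{-1}\|\le b_k$. The inequality $b_k\ge1/L_k$ says only that $\mathcal B_k\neq\emptyset$. Define

$$a_k=\eta_k/L_k,\qquad\text{so that}\qquad 0<a_k\le\min\{1,b_k\}.$$

For a finite interval $I$ of integers put $a(I)=\sum_{i\in I}a_i$ and $b(I)=\sum_{i\in I}b_i$. We abbreviate, for example, $a(p,q)=\sum_{p<i<q}a_i$ and $b[p,k)=\sum_{p\le i<k}b_i$. Empty sums are zero.

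**Algorithm 2.1: Inexact Variable Metric Method with a schedule**

Fix a schedule, $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and an integer $M\ge1$. Start from $x_0\in\Omega$. With $g_k=g(x_k)$, iteration $k$ is as follows.

**Step 1.** *Direction*

Choose $B_k\in\mathcal B_k$. Let $Q_k(d)=\frac12d^TB_kd+g_k^Td$, and let $\bar d_k$ minimize $Q_k(d)$ subject to $x_k+d\in\Omega$. Choose $d_k$ with

$$x_k+d_k\in\Omega,\qquad Q_k(d_k)\le\eta_kQ_k(\bar d_k). \tag{2}$$

Stop if $d_k=0$.

**Step 2.** *Steplength*

Let $W_k=\max\{f(x_i)\mid \max\{0,k-M+1\}\le i\le k\}$. Starting with $\alpha=1$, replace $\alpha$ by a number in $[\sigma_1\alpha,\sigma_2\alpha]$ until

$$f(x_k+\alpha d_k)\le W_k+\gamma\alpha g_k^Td_k. \tag{3}$$

Call the accepted value $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.

A *run* is any sequence obtained by making admissible choices in these two steps.

**Lemma 2.1.** *The algorithm is well defined, and it stops at $x_k$ if and only if $x_k$ is stationary.*

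*Proof.* If $x_k$ is stationary, then $Q_k(d)>0$ for all feasible $d\ne0$, so (2) forces $d_k=0$. Otherwise $Q_k(\bar d_k)<0$. Then $Q_k(d_k)<0$ and $g_k^Td_k<0$, so (3) holds for all small $\alpha>0$. □

Our criterion consists of two conditions.

**(C1)** $\sum_k a_k=\infty$.

**(C2)** There is $T>0$ such that, for all integers $0\le p<k\le q$,

$$b[p,k)\ge T\quad\text{and}\quad b[k,q+M)\ge T\qquad\Longrightarrow\qquad a(p,q)\ge 1/T.$$

If (C2) holds for some $T$, it holds for every larger $T$.

**Theorem 2.1.** *Fix a schedule and the parameters $\gamma,\sigma_1,\sigma_2,M$. The following statements are equivalent.*

*(i) Conditions (C1) and (C2) hold.*

*(ii) For every problem (1), every run of Algorithm 2.1 either stops at a stationary point or has only stationary limit points.*

*(iii) The conclusion of (ii) holds whenever $\Omega=\mathbb R^2$ and $f$ is a $C^\infty$ function with bounded level sets $\{f\le c\}$.*

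**Remarks**

1. The algorithm of [7] has $\eta_k=\eta$ and $L_k=b_k=L$. Then (C1) is clear and (C2) holds with $T=\max\{L+1,L/\eta\}$. So Theorem 2.1 contains [7, Theorem 2.1], without its level set assumption.
2. Informally, $a_k$ measures the decrease that iteration $k$ must make near a nonstationary point, and $b_k$ measures its freedom to move along a level set. Condition (C2) prevents a run from reaching such a point and leaving it at negligible cost.
3. To apply (i) ⇒ (ii), one need not know the schedule in advance. It may be read off the run.

The implication (ii) ⇒ (iii) is trivial, and (iii) ⇒ (i) is proved in Section 3. We prepare (i) ⇒ (ii) with five lemmas.

Consider an infinite run, and put $\delta_k=-g_k^Td_k>0$ and $s_k=x_{k+1}-x_k$. Since $\Omega$ is closed, $f$ and $g$ are bounded and uniformly continuous on bounded subsets of $\Omega$.

**Lemma 2.2.** *The sequence $\{W_k\}$ is nonincreasing, and*

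$$\|d_k\|^2\le2b_k\delta_k,\qquad \|d_k\|\le2b_k\|g_k\|, \tag{4}$$

$$\|s_k\|^2\le\frac{2b_k}{\gamma}\,\bigl(W_k-f(x_{k+1})\bigr). \tag{5}$$

*Proof.* We have $\|d_k\|^2/(2b_k)-\delta_k\le Q_k(d_k)\le0$ and $\delta_k\le\|g_k\|\|d_k\|$, which give (4). By (3), $\gamma\alpha_k\delta_k\le W_k-f(x_{k+1})$. This gives $W_{k+1}\le W_k$. It also gives (5), because $\|s_k\|^2\le\alpha_k\|d_k\|^2$. □

For the rest of this section the run is assumed to have a limit point. Since $W_k\ge f(x_k)$, the number $V=\lim W_k$ is then finite.

The next lemma localizes the backward induction of [12]. Local statements of this kind for scalar metrics appear in [18, Section 5.2] and [13, Proposition 4.1].

**Lemma 2.3.** *Let $K$ be an infinite set of indices on which $x_k$ and $b[k,k+M)$ are bounded. Then*

$$\lim_{k\in K}s_k=0,\qquad \lim_{k\in K}f(x_k)=\lim_{k\in K}f(x_{k+1})=V.$$

*Proof.* By (4) and induction, $\{x_{k+i}\}_{k\in K}$ is bounded for $i=0,\dots,M$. So every infinite subset of $K$ has an infinite subset on which $x_{k+i}\to z_i$ for these $i$, and on which $f(x_{k+r})=W_{k+M}$ for one fixed $r\in\{1,\dots,M\}$. Then $f(z_r)=V$. By (5), there is $C$ such that

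$$\|z_{i+1}-z_i\|^2\le C\,(V-f(z_{i+1})),\qquad 0\le i<M.$$

Taking $i=r-1,\dots,0$ in turn gives $z_r=\dots=z_1=z_0$. The conclusions therefore hold on a further subset of every infinite subset of $K$, and hence on $K$. □

**Lemma 2.4.** *Under the assumptions of Lemma 2.3, there are numbers $\varepsilon_k\ge0$ with $\lim_{k\in K}\varepsilon_k=0$ such that*

$$\delta_k\le2\bigl(f(x_k)-f(x_{k+1})\bigr)+\varepsilon_kb_k\qquad\text{for all }k\in K. \tag{6}$$

*Proof.* Let $\alpha_k'$ be the last rejected trial step, or $1$ if none was rejected. Put

$$\omega_k=\max_{0\le\alpha\le\alpha_k'}\|g(x_k+\alpha d_k)-g_k\|.$$

Since $\|\alpha_k'd_k\|\le\|s_k\|/\sigma_1$, Lemma 2.3 gives $\lim_{k\in K}\omega_k=0$. For $0\le\alpha\le\alpha_k'$, the mean value theorem and (4) yield

$$f(x_k+\alpha d_k)-f(x_k)\le\alpha\bigl(-\delta_k+\omega_k\sqrt{2b_k\delta_k}\bigr)\le\alpha\bigl(-\tfrac12\delta_k+\omega_k^2b_k\bigr). \tag{7}$$

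In particular,

$$0\le\alpha_k\delta_k\le2\bigl(f(x_k)-f(x_{k+1})\bigr)+2\omega_k^2b_k. \tag{8}$$

If $\alpha_k<1$, then (3) fails at $\alpha_k'$. As $W_k\ge f(x_k)$, the first inequality in (7) gives $(1-\gamma)\delta_k<\omega_k\sqrt{2b_k\delta_k}$. Thus

$$\alpha_k<1\quad\Longrightarrow\quad\delta_k<2(1-\gamma)^{-2}\omega_k^2b_k. \tag{9}$$

Use (8) if $\alpha_k=1$, and use (8) and (9) otherwise. In both cases (6) holds with $\varepsilon_k=2\omega_k^2(1+(1-\gamma)^{-2})$. □

Inequality (6) involves neither $\alpha_k$ nor $W_k$, so it can be summed over any number of iterations.

**Lemma 2.5.** *Suppose that $\lim_{k\in K}x_k=x_*$. For $k\in K$ let $p_k<k<q_k$ be integers such that $p_k\to\infty$ and $b(p_k,q_k+M-1)\le C$, where $C$ is a constant. Then*

$$\lim_{k\in K}\ \max_{p_k<i\le q_k}\|x_i-x_*\|=0,\qquad\lim_{k\in K}\ \sum_{p_k<i<q_k}\delta_i=0.$$

*Proof.* Let $U=\{x\in\Omega\mid\|x-x_*\|\le1\}$. For large $k\in K$, let $I_k=[p_k',q_k')$ be the largest subinterval of $(p_k,q_k)$ that contains $k$ and all of whose indices $i$ satisfy $x_i\in U$ or $x_{i+1}\in U$. Let $K'$ be the union of the $I_k$.

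For $i\in K'$ we have $b[i,i+M)\le C$. If moreover $x_{i+1}\in U$, then (5) gives $\|s_i\|^2\le(2C/\gamma)(W_0-\min_Uf)$. Hence $\{x_i\}_{i\in K'}$ is bounded, and Lemmas 2.3 and 2.4 apply to $K'$. Since $p_k'\to\infty$,

$$\sum_{i\in I_k}\delta_i\le2\bigl(f(x_{p_k'})-f(x_{q_k'})\bigr)+C\max_{i\in I_k}\varepsilon_i\longrightarrow0.$$

By (4) and the Cauchy–Schwarz inequality,

$$\sum_{i\in I_k}\|s_i\|\le\Bigl(2C\sum_{i\in I_k}\delta_i\Bigr)^{1/2}\longrightarrow0.$$

So the points $x_i$ with $p_k'\le i\le q_k'$ tend uniformly to $x_*$. In particular, $x_{p_k'}$ and $x_{q_k'}$ lie in $U$ for large $k$. Maximality then forces $I_k=(p_k,q_k)$. □

**Lemma 2.6.** *If $x_*\in\Omega$ is not stationary, there is $c>0$ such that $\delta_k\ge ca_k$ whenever $x_k$ is close enough to $x_*$.*

*Proof.* There are $z\in\Omega$ and $0<\mu\le\Delta$ such that $g(x)^T(z-x)\le-\mu$ and $\|z-x\|^2\le\Delta$ for all $x\in\Omega$ near $x_*$. For such an $x_k$, take $t=\mu/(\Delta L_k)\le1$. Then

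$$Q_k(\bar d_k)\le Q_k(t(z-x_k))\le-\frac{\mu^2}{2\Delta L_k}.$$

By (2), $\delta_k\ge-Q_k(d_k)\ge\mu^2a_k/(2\Delta)$. □

**Proof of Theorem 2.1, (i) ⇒ (ii).** By Lemma 2.1 we may assume that the run is infinite. Let $\lim_{k\in K}x_k=x_*$. After passing to a subset of $K$, one of the following cases occurs.

*Case 1: $b[k,k+M)$ is bounded on $K$.* Enlarge $T$ in (C2) so that $b[k,k+M)<T$ on $K$. By (C1), $\sum b_i=\infty$. So for large $k\in K$ there is a largest $p_k<k$ with $b[p_k,k)\ge T$, and a smallest $q_k\ge k$ with $b[k,q_k+M)\ge T$. These indices satisfy

$$q_k>k,\qquad b(p_k,k)<T,\qquad b[k,q_k+M-1)<T.$$

The second inequality and $\sum b_i=\infty$ imply $p_k\to\infty$. Thus Lemma 2.5 applies with $C=2T$. If $x_*$ were not stationary, the first conclusion of that lemma, Lemma 2.6 and (C2) would give

$$\sum_{p_k<i<q_k}\delta_i\ge c\,a(p_k,q_k)\ge c/T$$

for large $k\in K$. This contradicts the second conclusion.

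*Case 2: $b_{k+r}\to\infty$ on $K$ for a fixed $r\in\{0,\dots,M-1\}$.* Put $l=k+r$, and take $k$ so large that $b_l\ge T$ and $l\ge M$. Let $l-M\le p<l$. Then $b[p+1,p+1+M)\ge T$ and $a(p,p+1)=0$. So (C2), applied to the triple $(p,p+1,p+1)$, gives

$$b_p<T\qquad\text{for }l-M\le p<l. \tag{10}$$

Note that $l-M<k\le l$. By (5), (10) and backward induction from $x_k$, the points $x_{l-M}$ are bounded. Pass to a subset on which they converge to some $z$. By (10) and Case 1, $z$ is stationary.

Now consider any sequence of indices $i$ with $x_i\to z$ and $b_i<T$. By (4), the directions $d_i$ are bounded. Each of their limit points $d$ satisfies $z+d\in\Omega$ and $\|d\|^2\le-2Tg(z)^Td\le0$. Hence $d_i\to0$ and $x_{i+1}\to z$. Applying this to $i=l-M,\dots,k-1$ in turn gives $x_*=z$. □

## 3 Constructing nonstationary limit points

We now prove (iii) ⇒ (i). Throughout this section $\Omega=\mathbb R^2$.

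A *plain step* is the choice $B_k=L_kI$ and $d_k=\eta_k\bar d_k=-a_kg_k$. It satisfies (2) because $Q_k$ is convex and $Q_k(0)=0$.

Suppose that (C1) fails. Take $f(x)=\frac{1-\gamma}2\|x\|^2$, a point $x_0\ne0$, and plain steps. Unit steplengths are accepted, and $x_{k+1}=(1-(1-\gamma)a_k)x_k$. This sequence converges to a nonzero point, so (iii) fails.

From now on, *(C1) holds and (C2) fails*. The run we construct spends most of its time where the gradient is very small. It uses intervals on which (C2) is violated to visit a fixed nonstationary point and return. Flat functions with a circle of limit points are a familiar device for showing that descent sequences need not converge; see [1]. Here we must also obtain a nonstationary limit point and respect an arbitrary schedule.

### 3.1 The intervals

We consider sequences of intervals $J$ indexed by $N\to\infty$, and we suppress $N$ in the notation. Such a sequence is

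- a *jump* if $J=\{l\}$ and $b_l\to\infty$;
- a *drift* if $a(J)\to0$ and $\sum_{i\in J}\min\{b_i,1\}\to\infty$.

**Lemma 3.1.** *There is a sequence of quadruples of consecutive intervals $J_1,J_2,J_3,J_4$ such that $\min J_1\to\infty$, each of $J_1$ and $J_4$ is a jump or a drift, $a(J_2)\to0$, and $J_3$ has at most $M-1$ elements. The intervals $J_2$ and $J_3$ may be empty, and $J_3$ is empty if $J_4$ is a drift.*

*Proof.* For each $N$ there are $p<k\le q$ with $b[p,k)\ge N$, $b[k,q+M)\ge N$ and $a(p,q)<1/N$. Clearly $k\to\infty$. Also $p\to\infty$: on a subsequence with constant $p$, we would eventually have $a(p,q)\ge a_{p+1}>0$.

Pass to a subsequence on which each of $\max_{i\in[p,k)}b_i$ and $\max_{i\in[k,q+M)}b_i$ is either bounded or tends to infinity.

If the first maximum tends to infinity, let $J_1$ consist of an index attaining it. Otherwise $J_1=(p,k)$ is a drift.

If the second maximum tends to infinity and is attained at $l$, let $J_4=\{l\}$ and $J_3=[q,l)$, which is empty if $l\le q$. Otherwise $J_4=[k,q)$ is a drift, and we take $J_3=\emptyset$.

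The remaining indices between $J_1$ and $J_4$ form an interval $J_2\subset(p,q)$. □

### 3.2 The objective function

Write $x=(u,v)$ and $t(x)=\|x\|^2-1$. Let $\varphi(t)=0$ for $t\le0$, and

$$\varphi(t)=\int_0^te^{-1/s}\bigl(\sin^2(\pi/s)+e^{-1/s}\bigr)\,ds\qquad\text{for }t>0.$$

Then $\varphi$ is $C^\infty$, $\varphi'>0$ on $(0,\infty)$, and $\varphi'(t)\to1$ as $t\to\infty$. For $j\ge1$ put $t_j=2^{-j}$ and $w_j=\varphi(t_j)$. We have

$$\varphi'(t_j)=e^{-2/t_j},\qquad\varphi(3t_j/4)\le2e^{-4/(3t_j)},\qquad w_j\ge\frac{e^{-1-1/t_j}}{2(1+1/t_j)^2}.$$

The last bound comes from integrating over $2^j\le1/s\le2^j+1$. Let $r_0=1+(1/\sigma_1-1)/4$. We can fix $j_0\ge1$ such that, for all $j\ge j_0$,

$$w_j\le\tfrac1{16},\qquad\varphi'(t_j)\le\tfrac1{16}w_j,\qquad\varphi(3t_j/4)<\tfrac14w_j,\qquad1+t_j<r_0^2. \tag{11}$$

Choose a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1/4,\infty)$. Choose a $C^\infty$ function $\beta$ with compact support in $(-1,1)$ and $\beta'(0)=1$. Put

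$$c_j=\tfrac58t_j,\qquad\beta_j(t)=-\tfrac18t_j\,\varphi'(c_j)\,\beta\bigl(8(t-c_j)/t_j\bigr).$$

Then $\beta_j$ has compact support in $(t_{j+1},3t_j/4)$, and $\varphi'(c_j)+\beta_j'(c_j)=0$. For parameters $\theta_j\in[0,1]$, to be chosen later, define

$$F(x)=\varphi(t(x))+v\,\psi(u),\qquad f(x)=\kappa\Bigl(F(x)+\psi(-u)\sum_{j\ge j_0}\theta_j\beta_j(t(x))\Bigr). \tag{12}$$

Since $\varphi'(c_j)\le2e^{-1/c_j}$, the series $\sum_j\|\beta_j\|_{C^m}$ converges for every $m$. So $f$ is $C^\infty$, and on bounded sets its derivatives are bounded independently of $\theta=(\theta_j)$. The first term of $F$ grows quadratically and the other terms at most linearly, so $f$ has bounded level sets.

Fix $\kappa\in(0,1/(8M)]$ so small that, for all $\theta$,

$$\|g(x)\|\le\tfrac12,\qquad\|\nabla^2f(x)\|\le\min\{1-\gamma,\tfrac12\}\qquad\text{for }\|x\|\le3. \tag{13}$$

If $\|x_k\|\le2$ and $\|B_k^{-1}\|\le1$, the proof of (4) gives $\|d_k\|\le1$ and $\|d_k\|^2\le2\delta_k$. Taylor's formula and (13) then give

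$$f(x_k+d_k)\le f(x_k)-\gamma\delta_k. \tag{14}$$

In this situation the unit steplength is accepted, whatever the earlier iterates were.

Let $D$ be the complement of the compact set

$$\Bigl\{x\ \Big|\ u\le0,\ \ t(x)\in\{0\}\cup\bigcup_{j\ge j_0}\operatorname{supp}\beta_j\Bigr\}.$$

On the open set $D$ we have $f=\kappa F$ for all $\theta$. On its subset $G=\{x\mid\|x\|<1,\ u>1/4\}$ we have $f=\kappa v$. In particular,

$$x_*=(1/2,0)$$

is not stationary.

**Lemma 3.2.** *Let $j\ge j_0$ and $w_j/4\le w\le w_j$. The set*

$$\Gamma_w=\{F=w\}\cap\bigl(\{u\le0\}\cup\{0\le u\le1/2,\ v\ge0\}\bigr)$$

*is a compact smooth arc in $D\cap\{\|x\|<2\}$. It contains $(1/2,w)$, and $\nabla F\ne0$ on it. Its points with $u\le0$ satisfy $3t_j/4<t(x)\le t_j$.*

*Proof.* The part with $u\le0$ is the half circle $\varphi(t(x))=w$. On it, $\nabla F=2\varphi'(t(x))x\ne0$, and (11) gives $3t_j/4<t(x)\le t_j$. Hence this part lies in $D$.

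Fix $u\in[0,1/2]$. The function $v\mapsto F(u,v)$ on $[0,\infty)$ vanishes at $0$ and tends to infinity. Its derivative $2v\varphi'(t(x))+\psi(u)$ is nonnegative, and is positive wherever $F>0$. So the second part of $\Gamma_w$ is a smooth graph over $[0,1/2]$. It joins the top of the half circle to $(1/2,w)$, and its points with $u>0$ lie in $D$. The junction is smooth because $\nabla F\neq0$ there.

Finally, $\varphi(t(x))\le w$ on all of $\Gamma_w$, so $\|x\|^2\le1+t_j<4$. □

### 3.3 Drifts and jumps

**Lemma 3.3.** *Let $J$ be a drift, and let $y$ and $y'$ lie on an arc $\Gamma_w$ of Lemma 3.2. Suppose that the iterate at the start of $J$ tends to $y$ as $N\to\infty$. For large $N$, the iterations in $J$ can be chosen, independently of $\theta$, so that all iterates are nonstationary points of $D$, all steps satisfy (14), and the final iterate tends to $y'$.*

*Proof.* Let $g^\perp$ be the rotation of $g$ by a right angle. This field is tangent to $\Gamma_w$ and does not vanish there. So the solution of $\dot x=g^\perp(x)$ through $y$ reaches $y'$ along $\Gamma_w$ at some time $\tau\in\mathbb R$.

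Put $b_i'=\min\{b_i,1\}$ and $\ell_i=1/L_i\le b_i'$. Let $J'=\{i\in J\mid a_i\le b_i'/8\}$. Since $\sum_{J\setminus J'}b_i'\le8a(J)\to0$, the sum $S=\sum_{J'}b_i'$ tends to infinity. Put $\rho=\tau/S$, and take $N$ so large that $\rho^2\le1/8$.

Assuming $g_i\ne0$, we choose directions of the form

$$d_i=-\mu_ig_i+\nu_ig_i^\perp.$$

For $i\in J\setminus J'$ we take a plain step, so $\mu_i=a_i$ and $\nu_i=0$. For $i\in J'$ we take $\nu_i=\rho b_i'$ and distinguish two cases. Matrices are written in the orthonormal basis $(g_i,g_i^\perp)/\|g_i\|$.

If $a_i+\rho^2b_i'\le\ell_i$, take $B_i^{-1}=\operatorname{diag}(\ell_i,b_i')$ and $\mu_i=a_i+\rho^2b_i'$. Then (2) holds, because

$$\frac{Q_i(d_i)}{\|g_i\|^2}=\frac{\mu_i^2}{2\ell_i}+\frac{\rho^2b_i'}2-\mu_i\le\frac{\rho^2b_i'-\mu_i}2=-\frac{a_i}2=\eta_i\frac{Q_i(\bar d_i)}{\|g_i\|^2}.$$

Otherwise $\ell_i<a_i+\rho^2b_i'\le b_i'/4$. Take $B_i^{-1}=\ell_iI+\frac12b_i'\xi\xi^T$ with $\xi=(2\rho,-1)^T$. Its eigenvalues are $\ell_i$ and $\ell_i+\frac12b_i'(1+4\rho^2)\le b_i'$. The exact solution $d_i=-B_i^{-1}g_i$ has the required form, with $\mu_i=\ell_i+2\rho^2b_i'$.

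In both cases $B_i\in\mathcal B_i$, $\|B_i^{-1}\|\le1$ and $0<\mu_i\le a_i+3\rho^2b_i'$. The nonzero $\nu_i$ have a common sign, and

$$\sum_{i\in J}\nu_i=\tau,\qquad\max_{i\in J}|\nu_i|\le|\rho|\to0,\qquad\sum_{i\in J}\mu_i\le a(J)+\frac{3\tau^2}S\to0.$$

The recursion $x_{i+1}=x_i+d_i$ is thus Euler's method for $\dot x=g^\perp(x)$, with perturbations of total size $O(\sum\mu_i)$.

Take a compact neighborhood of $\Gamma_w$ in $D\cap\{\|x\|<2\}$ on which $g\neq0$. There $g=\kappa\nabla F$ is bounded and Lipschitz continuous. Up to the first exit from this neighborhood, the discrete Gronwall inequality bounds the distance between $x_i$ and the exact solution at time $\sum_{i'\in J,\,i'<i}\nu_{i'}$ by

$$C\Bigl(\|x_{\min J}-y\|+|\rho|+\sum_{i\in J}\mu_i\Bigr),$$

with $C$ independent of $N$. This bound tends to zero. So for large $N$ no exit occurs, (14) holds at every step, and the final iterate tends to $y'$. □

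**Lemma 3.4.** *Let $g\ne0$ and $d$ be vectors with $-g^Td\ge2\|g\|^2$. There is a symmetric positive definite $B$ such that $d=-B^{-1}g$, $\|B\|\le1$ and $\|B^{-1}\|\le1+\|d+g\|^2/\|g\|^2$.*

*Proof.* The vector $\xi=-d-g$ satisfies $\xi^Tg\ge\|g\|^2$. Take $B^{-1}=I+\xi\xi^T/(\xi^Tg)$. □

Consequently, at a jump such a direction is admissible for large $N$, provided that $\|d\|/\|g\|$ is bounded independently of $N$.

### 3.4 The run

Call $x$ a *$j$-landing point* if $3t_j/4<t(x)\le t_j$ and the first coordinate of $x/\|x\|$ is less than $-1/2$.

**Lemma 3.5.** *Let $j\ge j_0$, and let $y$ be a $j$-landing point with $t(y)=t_j$. There are arbitrarily large $P$ for which one can choose $R>P$ and iterations $P,\dots,R-1$ such that $x_P=y$, some iterate lies within $2w_j$ of $x_*$, and $x_R$ is a $j$-landing point. These iterations do not depend on $\theta$. They are admissible for every $\theta$ and all earlier iterates, provided that $W_P\le\kappa w_{j_0}$.*

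*Proof.* Write $w=w_j$. We use the intervals of Lemma 3.1, with $P=\min J_1$, $R=1+\max J_4$ and $N$ large. All iterates will lie in $D$.

*The interval $J_1$.* If $J_1$ is a drift, apply Lemma 3.3 on $\Gamma_w$, from $y$ to $(1/2,w)$, and put $w'=w$.

If $J_1$ is a jump, put $w'=w/2$, $x'=(1/2,w')$ and $d_P=x'-y$. Here $g_P=2\kappa\varphi'(t_j)y$, $1\le\|y\|\le3/2$ and $\|x'\|\le3/4$. Therefore

$$\tfrac12\kappa\varphi'(t_j)\le-g_P^Td_P\le8\kappa\varphi'(t_j),\qquad\|g_P\|\le3\kappa\varphi'(t_j).$$

By (11), $2\|g_P\|^2\le-g_P^Td_P\le\kappa w/2$. The first inequality and Lemma 3.4 make $d_P$ admissible. Since $f(y)-f(x')=\kappa w/2$, the second gives (14). So $x_{P+1}=x'$.

In either case, the iterate after $J_1$ tends to $(1/2,w')$, where $w/2\le w'\le w$. For large $N$ it lies within $2w$ of $x_*$.

*The intervals $J_2$ and $J_3$.* Take plain steps. In $G$, such a step keeps $u$ fixed and lowers $v$ by $\kappa a_i$. Since $a(J_2)\to0$, the iterate $\hat x$ after $J_2$ also tends to $(1/2,w')$. Since $\kappa(M-1)\le1/8$, all these iterates remain in $G$. The iterate $x=(u,v)$ after $J_3$ satisfies $|v|\le1/8$ and $\|x\|\le3/4$.

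*The interval $J_4$, if it is a drift.* Here $J_3$ is empty. Apply Lemma 3.3 on $\Gamma_{w'}$, from $(1/2,w')$ to the point of this arc on the negative $u$-axis. By Lemma 3.2, the strict inequalities in the definition of a $j$-landing point hold at $x_R$ for large $N$. All steps from $P$ on satisfy (14), so

$$\kappa\varphi(t(x_R))=f(x_R)\le f(y)=\kappa\varphi(t_j).$$

Hence $t(x_R)\le t_j$ as well.

*The interval $J_4$, if it is a jump $\{l\}$.* Here $x_l=x$ and $g_l=(0,\kappa)$. Let $x''$ be the point of $\Gamma_{w/4}$ with negative first coordinate and second coordinate $v-w/8$. Since $|v-w/8|\le1/4$, this point exists and is a $j$-landing point.

Fix an integer $m\ge1$, independent of $N$, with $\sigma_1^{-m}w/8\ge2\kappa$. Put

$$d_l=\sigma_1^{-m}(x''-x).$$

Then $-g_l^Td_l\ge2\kappa^2=2\|g_l\|^2$, and $d_l$ is bounded. So $d_l$ is admissible by Lemma 3.4. Backtrack with the factor $\sigma_1$. The first $m+1$ trial points are $x+\lambda(x''-x)$ with $\lambda=\sigma_1^{-m},\dots,\sigma_1^{-1},1$.

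If $\lambda\ge1/\sigma_1$, the trial point has negative first coordinate, and its norm is at least $\lambda-\frac34(\lambda-1)\ge r_0$. By (11) and (12), the value of $f$ there exceeds $\kappa w_{j_0}\ge W_P\ge W_l$. The point is rejected.

For $\lambda=1$, test (3) reads

$$\kappa w/4\le W_l-\gamma\kappa w/8.$$

Because $J_3$ has at most $M-1$ elements, $W_l\ge f(\hat x)$. Moreover $f(\hat x)\to\kappa w'\ge\kappa w/2$. So the test holds for large $N$, and $x_R=x''$. □

The next lemma uses the parameter $\theta_j$ to make the run wait until the next suitable interval.

**Lemma 3.6.** *Let $j\ge j_0$, let $x_R$ be a $j$-landing point, and let $y$ be the positive multiple of $x_R$ with $t(y)=t_{j+1}$. For every sufficiently large $P$ there is $\theta_j\in[0,1]$ such that plain steps at iterations $R,\dots,P-1$ lead through nonstationary points to $x_P=y$. This holds whatever the other components of $\theta$ are.*

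*Proof.* First set the other components to zero. Let $\bar r=\|x_R\|$, $e=x_R/\bar r$ and $h(r)=f(re)$ for $1\le r\le\bar r$. Near this segment $f$ is radial. So, by (14), a plain step acts on the radius by

$$r\mapsto r-a_kh'(r).$$

By (13) this map is increasing. Since $h'(1)=0$ and $h'(\bar r)>0$, it sends $[1,\bar r]$ into itself. Start this scalar recursion from $\bar r$ at time $R$. Its value $r_P$ at time $P$ depends continuously on $\theta_j$.

If $\theta_j=0$, then $h'>0$ on $(1,\bar r]$, and (C1) implies $r_P\to1$. If $\theta_j=1$, then $\sqrt{1+c_j}$ is a fixed point of every step, so

$$r_P\ge\sqrt{1+c_j}>\|y\|\qquad\text{for all }P.$$

Since $\|y\|>1$, for each large $P$ the intermediate value theorem gives $\theta_j$ with $r_P=\|y\|$.

By (13), one step changes $h'$ by at most half its absolute value. So $h'$ stays positive along the recursion. The iterates are therefore nonstationary, and their norms decrease from $\bar r$ to $\|y\|$. They remain in the region $t_{j+1}\le t(x)\le t_j$, near which $\beta_i(t(x))=0$ for all $i\ne j$. Hence the other components of $\theta$ have no effect on them. □

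**Proof of Theorem 2.1, (iii) ⇒ (i).** It remains to treat the case in which (C1) holds and (C2) fails. Start at the $j_0$-landing point $x_0=(-\sqrt{1+t_{j_0}},0)$. Every run from this point has $W_k\le f(x_0)=\kappa w_{j_0}$.

Suppose that a run has been built up to a $j$-landing point $x_R$, and that it is admissible for all values of the parameters $\theta_i$, $i\ge j$, not yet chosen. Let $y$ be as in Lemma 3.6. It is a $(j+1)$-landing point, and it does not depend on $P$.

Apply Lemma 3.5 to $y$ and $j+1$, choosing $P$ large enough for Lemma 3.6. Fix $\theta_j$ as in Lemma 3.6. The run now reaches $y$ at time $P$, passes within $2w_{j+1}$ of $x_*$, and arrives at a $(j+1)$-landing point. It is admissible for all values of $\theta_i$, $i\ge j+1$.

By induction we obtain a function (12) and an infinite run that has the nonstationary point $x_*$ as a limit point. So (iii) fails. □

## 4 Particular schedules and the spectral steplength

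We call a schedule *safe* if it satisfies the equivalent statements of Theorem 2.1.

### 4.1 Simpler forms of the criterion

**Corollary 4.1.** *A schedule with bounded $\{b_k\}$ is safe if and only if $\sum a_k=\infty$ and there is $C>0$ such that*

$$b(I)\le C\,(1+a(I))\qquad\text{for all finite intervals }I. \tag{15}$$

*Proof.* Assume (15), and let $T=\max\{3C,1\}$. If $b[p,k)\ge T$, then $a[p,k)\ge2$. Since $a_p\le1$, we get $a(p,q)\ge1\geq 1/T$ for all $q\ge k$. So (C2) holds.

Conversely, assume (C2) and $b_k\le\bar b$. Cut $I$ from left to right into blocks whose $b$-sums lie in $[T,T+\bar b)$, and a remainder with sum less than $T$. Group the blocks into $m$ disjoint adjacent pairs, leaving at most one block unpaired. By (C2), each pair has $a$-sum at least $1/T$. Hence $m\le Ta(I)$, while $b(I)\le2(m+1)(T+\bar b)$. This gives (15). □

The ratio $b_k/a_k$ is the bound $b_kL_k$ on the condition number divided by the accuracy $\eta_k$. Thus (15) asks that this ratio be bounded in a weighted average sense, uniformly over intervals with $a(I)\ge1$. It resembles the persistent excitation conditions of adaptive identification [2].

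**Corollary 4.2.**

*(a) A schedule with constant $b_k$ is safe if and only if there are $\varepsilon>0$ and $N$ such that every $N$ consecutive indices include one with $\eta_k/L_k\ge\varepsilon$.*

*(b) A schedule with constant $\eta_k$ and $L_k$ is safe if and only if there is $\bar b$ such that any two distinct indices with $b_k>\bar b$ differ by more than $M$.*

*Proof.* (a) The stated property gives $a(I)\ge\varepsilon\lfloor|I|/N\rfloor$, which implies (C1) and (15). Conversely, let $b_k=b$ and assume (15). If $|I|=N\ge2C/b$, then $a(I)\ge1$, so $a_k\ge1/N$ for some $k\in I$.

(b) Condition (C1) holds, and $a(p,q)\ge a_0$ unless $k=q=p+1$. So (C2) says that, for some $T$, no index $p$ has both $b_p\ge T$ and $b_{p+1}+\dots+b_{p+M}\ge T$. This is equivalent to the stated property. □

For example, the guarantee is lost for $B_k=I$ and any sequence $\eta_k\to0$. It is also lost for exact subproblems when the eigenvalues of $B_k$ are only required to lie in $[1,\log\log(k+16)]$, although (C1) holds in that case.

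### 4.2 The spectral steplength without a lower safeguard

The inexact spectral projected gradient method of [7] takes $B_k=\lambda_k^{-1}I$, where $\lambda_k$ is the Barzilai–Borwein steplength [3] truncated to an interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. We remove the lower truncation. Let $y_k=g_{k+1}-g_k$, $\lambda_0\in(0,\lambda_{\max}]$, and

$$\lambda_{k+1}=\begin{cases}\min\{\lambda_{\max},\ s_k^Ts_k/s_k^Ty_k\},&\text{if }s_k^Ty_k>0,\\ \lambda_{\max},&\text{otherwise.}\end{cases} \tag{16}$$

**Corollary 4.3.** *Apply Algorithm 2.1 to any problem (1), with a fixed accuracy $\eta\in(0,1]$ and with $B_k=\lambda_k^{-1}I$ given by (16). Then the run stops at a stationary point or has only stationary limit points.*

*Proof.* Suppose that the run is infinite. It obeys the schedule $\eta_k=\eta$, $L_k=\max\{1,1/\lambda_k\}$, $b_k=\lambda_k$, for which

$$a_k\ge\frac{\eta\,b_k}{\max\{1,\lambda_{\max}\}}.$$

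So (15) holds. If $\sum\lambda_k=\infty$, Corollary 4.1 applies.

Suppose that $\sum\lambda_k<\infty$ and that $x_*$ is a nonstationary limit point. By (4), $\|s_k\|\le2\lambda_k\|g_k\|$, and $g$ is bounded near $x_*$. So, once a late iterate is close to $x_*$, all later ones stay close. It follows that $x_k\to x_*$ and $y_k\to0$.

By Lemma 2.6 there is $c'>0$ with $\delta_k\ge c'\lambda_k$ for large $k$. Lemma 2.4 applies to the whole sequence, so $\omega_k\to0$, and (9) gives $\alpha_k=1$ for large $k$. Hence

$$\|s_k\|\ge\delta_k/\|g_k\|\ge c''\lambda_k$$

for some $c''>0$ and all large $k$. If $s_k^Ty_k>0$ and $k$ is large, then

$$\frac{s_k^Ts_k}{s_k^Ty_k}\ge\frac{\|s_k\|}{\|y_k\|}\ge\lambda_k.$$

By (16), $\{\lambda_k\}$ is eventually nondecreasing. This contradicts $\sum\lambda_k<\infty$. □

## 5 Final remarks

Theorem 2.1 replaces the boundedness and uniformity assumptions of [7, Theorem 2.1] by a criterion that cannot be weakened within the class of schedules. The criterion is the same for $C^1$ functions on arbitrary closed convex sets as for coercive $C^\infty$ functions on the plane. It does not involve $\gamma$, $\sigma_1$ or $\sigma_2$. The memory $M$ matters only when $\{b_k\}$ is unbounded.

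The theorem concerns stationarity of limit points. It does not assert that limit points exist, which holds for instance when the initial level set is bounded, or that the whole sequence converges.

Necessity is meant in the worst case over all choices that the schedule allows. A particular rule for $B_k$ and $d_k$ may have additional structure that yields stationarity when the criterion fails, as the secant relation does in the second half of the proof of Corollary 4.3. We have not determined which other quasi-Newton updates have this property.
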